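# A Direct Proof of the Generalization Bound for Gradient-Based Training-Free Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu, Dai, Wu and Low bounded the generalization gap of a wide network trained by gradient descent by $\mathcal O(\kappa/\mathcal M)$. Here $\kappa$ is the condition number of the initial neural tangent kernel and $\mathcal M$ is any of four training-free metrics. Their proof compares the network with its linearization and estimates a Rademacher complexity. This paper gives an elementary proof that does neither. We show that *(a)* the output bias alone makes $\kappa$ large enough to dominate the squared distance travelled in training, so the generalization error is $\mathcal O(\kappa)$, and *(b)* every metric is $\mathcal O(1)$. These two estimates give the theorem for the unbounded squared loss, with a constant independent of the width and the sample size.

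## 1 Introduction

*Training-free neural architecture search* (NAS) ranks architectures by quantities computed at initialization. Shu et al. [1] proposed a common theory for the gradient-based ones. Their main result [1, Theorem 2] says that a sufficiently wide network $f_t$, after $t$ steps of gradient descent, satisfies with high probability

$$\mathcal L_{\mathcal D}(f_t)\le \mathcal L_S(f_t)+\mathcal O(\kappa/\mathcal M). \tag{1}$$

Both of their guarantees for NAS, and the objective of their search algorithm, are derived from (1).

The original proof has five stages:

1. It imports the theorem of Lee et al. [2] that a wide network follows its linearization for all time.
2. It solves the linearized dynamics in an eigenbasis.
3. It bounds the Rademacher complexity of the linear model, transfers it to the network, and applies uniform convergence.
4. It converts the result into a trace bound by a matrix inequality.
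5. It compares each remaining metric with the trace.

We replace this chain by two separate estimates, $\mathcal L_{\mathcal D}(f_t)\le C\kappa$ and $\mathcal M\le C$. Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of the kernel on $m$ samples. Gradient descent moves the parameters by $\mathcal O(\sqrt{m/\lambda})$. One column of the Jacobian, that of the output bias, already makes $\Lambda$ at least a constant times $m$. The parameters therefore move by $\mathcal O(\sqrt\kappa)$, and so does every prediction. This is the first estimate, and the second is a moment computation.

The whole proof consists of one pass through backpropagation, one induction along gradient descent, and Markov's inequality. It uses no lemma of [1] and quotes no theorem about training or generalization.

## 2 Related Works

The closest work is [1], whose Rademacher argument is in the style of Arora et al. [3]. Its bound is reviewed in [4], and we know of no other proof of it.

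Our ingredients have precedents. Keeping gradient descent in a ball where the Jacobian is stable is also the first step of [2]. We do not need the subsequent comparison of trajectories. The potential function in Lemma A.2 is due to Oymak and Soltanolkotabi [5], and we reprove their estimate for the step sizes needed here. Liu et al. [6] showed that Jacobian stability is governed by the $\ell_\infty$ norms of the backpropagated vectors. Lemma A.1 is a short version of their idea, combined with the standard device of conditioning on the hidden layers.

The large top eigenvalue is also known. Jacot et al. [7] observed it numerically and related it to the bias, and Murray et al. [8] derived lower bounds on the condition number. Our contribution is to show that this eigenvalue makes linearization and complexity theory unnecessary for (1), and to bound the metrics independently of the width.

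## 3 Notations and Backgrounds

### 3.1 Neural Tangent Kernel

As in [1], the network is that of [7], with input dimension $n_0$, depth $L\ge2$, hidden width $n$ and scalar output. Storing each bias as the last column of a weight matrix, it reads

$$z^0=\Big(\frac{x}{\sqrt{n_0}},\,b\Big),\qquad h^l=W^lz^{l-1},\qquad z^l=\Big(\frac{\sigma(h^l)}{\sqrt n},\,b\Big),\qquad f(x,\theta)=h^L .$$

The bias scale is $b>0$, and $\sigma$ is twice differentiable with $\sigma'$ and $\sigma''$ bounded. The parameters $\theta=(W^1,\dots,W^L)$ start from $\theta_0$ with independent standard normal entries. We write $\|\cdot\|$ for the Euclidean norm of a vector (including $\theta$) and the operator norm of a matrix. Gradients are taken with respect to $\theta$.

The dataset $S=\{(x_i,y_i)\}_{i=1}^m$ and the distribution $\mathcal D$ lie in $\{\|x\|\le1\}\times[0,1]$. The errors $\mathcal L_S$ and $\mathcal L_{\mathcal D}$ are the averages of $\ell(f,y)=(f-y)^2/2$ over $S$ and $\mathcal D$. Let $r(\theta)=(f(x_i,\theta)-y_i)_{i\le m}$, with Jacobian $J(\theta)$. Gradient descent is

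$$\theta_{t+1}=\theta_t-\frac\eta m J(\theta_t)^\top r_t,\qquad r_t=r(\theta_t),\qquad f_t=f(\cdot,\theta_t).$$

The initial kernel is $\Theta_0=J(\theta_0)J(\theta_0)^\top$. We set $\lambda=\lambda_{\min}(\Theta_0)$, $\Lambda=\lambda_{\max}(\Theta_0)$ and $\kappa=\Lambda/\lambda$. Division by zero gives $+\infty$.

We use two standard facts about initialization.

- For fixed $S$, the matrix $\Theta_0$ converges in probability to a deterministic matrix $\Theta_\infty$ as $n\to\infty$ [7, 9]. This is the definition of $\Theta_\infty$, which already appears in the statement of [1, Theorem 2].
- A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+s$ with probability at least $1-e^{-s^2/2}$ [10, Theorem II.13].

### 3.2 Gradient-Based Training-Free Metrics

Let $\nabla\ell_i$ and $H_i$ be the gradient and Hessian of $\theta\mapsto\ell(f(x_i,\theta),y_i)$ at $\theta_0$. The four metrics of [1] are

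$$\mathcal M_{\rm Grad}=\Big\|\frac1m\sum_i\nabla\ell_i\Big\|,\qquad \mathcal M_{\rm SNIP}=\Big|\frac1m\sum_i\theta_0^\top\nabla\ell_i\Big|,$$

$$\mathcal M_{\rm GraSP}=\Big|\frac1m\sum_i\theta_0^\top H_i\nabla\ell_i\Big|,\qquad \mathcal M_{\rm Trace}=\sqrt{\operatorname{tr}(\Theta_0)/m}.$$

## 4 Theoretical Analyses

### 4.1 The Generalization Bound

The column of $J(\theta_0)$ belonging to the output bias is $(b,\dots,b)^\top$. Hence $\Lambda=\|J(\theta_0)\|^2\ge mb^2$, that is,

$$\frac m\lambda\le\frac{\kappa}{b^2}. \tag{2}$$

This inequality is the source of the condition number in our main result.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\lambda_{\min}(\Theta_\infty)>0$. There are a constant $C$, depending only on $L,\sigma,b,\delta$, and an integer $N$ with the following property. For every $n>N$, with probability at least $1-\delta$ over $\theta_0$,*

$$\mathcal L_{\mathcal D}(f_t)\le C\kappa\qquad\text{and}\qquad\mathcal M\le C$$

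*hold for all $0<\eta\le m/\Lambda$, all $t\ge0$ and all four metrics $\mathcal M$. In particular,*

$$\mathcal L_{\mathcal D}(f_t)\le C^2\kappa/\mathcal M\le\mathcal L_S(f_t)+C^2\kappa/\mathcal M .$$

Appendix A.1 contains the proof. Theorem 1 includes [1, Theorem 2], whose learning rates satisfy $\eta<\eta_0\le m/\Lambda$. It is also stronger in three respects.

- *(a)* It drops the hypotheses $f(x_i,\theta_0)\in[0,1]$ and $\lambda\le1$.
- *(b)* It treats the squared loss as unbounded. The uniform convergence lemma used in [1] is stated for Lipschitz losses with values in $[0,1]$.
- *(c)* Its constant is free of $m$ and $n$. The constant obtained in [1] contains $\sqrt m$ and, for SNIP and GraSP, the square root of the number of parameters.

The condition $\lambda_{\min}(\Theta_\infty)>0$ is also assumed in the linearization lemma of [1]. It excludes only cases with $\kappa=\infty$ (Remark 1). As in [1], the threshold $N$ may depend on the data. Remark 2 treats a random sample $S$.

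### 4.2 Bounded Losses and the Explicit Bound

For a loss with values in $[0,1]$ and Lipschitz constant $1$, and with $\lambda\le1$, the proof in [1] ends at

$$\mathcal L_{\mathcal D}(f_t)\le\mathcal L_S(f_t)+\frac{2\sqrt m\,\kappa}{\mathcal M_{\rm Trace}}+\frac{2c}{\sqrt n}+3\sqrt{\frac{\ln(2/\delta)}{2m}} \tag{3}$$

for some $c>0$. Under the same conventions, a stronger inequality holds without any analysis of training.

**Theorem 2.** *If $0<\lambda\le1$ and the loss takes values in $[0,1]$, then every predictor $g$ satisfies $\mathcal L_{\mathcal D}(g)\le\kappa/\mathcal M_{\rm Trace}$.*

The two-line proof is in Appendix A.2. It gives (3) deterministically and at every width.

### 4.3 Guarantees for Training-Free NAS

Both corollaries of [1] follow at once, because Theorem 1 bounds $\mathcal L_{\mathcal D}(f_t)$ by $C^2\kappa/\mathcal M$ with no training error term. When $\kappa\le\kappa_0$, this is the bound $\mathcal O(1/\mathcal M)$ of [1, Corollary 1]. The bound of [1, Corollary 2] is $\mathcal O(\kappa/\mathcal M)$ plus half an even power of a real number, so it needs no separate convergence analysis.

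## 5 Conclusion & Discussion

The bound (1) follows from the facts that the generalization error is $\mathcal O(\kappa)$ and the metrics are $\mathcal O(1)$. The proof never uses that $S$ is drawn from $\mathcal D$, so (1) holds even when the training labels are unrelated to the test labels. The inequality by itself therefore does not establish that a larger metric leads to better generalization. This does not affect the empirical findings of [1], or the finer label-dependent estimate inside its proof, which we have not needed.

## Appendix A Proofs

Below, $K$ denotes constants depending only on $L,\sigma,b$, and $C$ denotes constants that may also depend on $\delta$. Both may change from line to line. The symbol $\odot$ is the entrywise product. Put

$$|\theta|=\max_l\|W^l\|\le\|\theta\|,\qquad E=\{|\theta_0|\le3\sqrt n\},\qquad \mathbb E_*Z=\mathbb E[Z\,\mathbf 1_E].$$

By the Gaussian norm bound of Sec. 3.1, $\mathbb P(E)\to1$ as $n\to\infty$.

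### A.1 Proof of Theorem 1

#### A.1.1 The Network Near Initialization

For $l\ge2$, let $A^l$ be $W^l/\sqrt n$ with its last column removed. Backpropagation reads

$$g^L=1,\qquad u^l=(A^{l+1})^\top g^{l+1},\qquad g^l=\sigma'(h^l)\odot u^l,\qquad\nabla_{W^l}f=g^l(z^{l-1})^\top .$$

A subscript $0$ denotes the value at $\theta_0$, and $\Delta$ denotes the value at $\theta$ minus the value at $\theta_0$.

**Lemma A.1.** *Let $\|x\|\le1$.*

*(i) On $E$, every $\theta$ with $|\Delta\theta|\le\sqrt n$ satisfies $\|\nabla f\|\le K$, $\|h^l\|\le K\sqrt n$, $\|\Delta h^l\|\le K|\Delta\theta|$ and*

$$\|\Delta\nabla f\|\le K\Big(\frac{|\Delta\theta|}{\sqrt n}+\sum_{l<L}\|u_0^l\odot\Delta h^l\|\Big). \tag{4}$$

*(ii) Condition on hidden weights $W_0^1,\dots,W_0^{L-1}$ of norm at most $3\sqrt n$. For any $v\in\mathbb R^n$, the variables $f_0(x)$ and $\langle u_0^l,v\rangle$ are centered Gaussians with variances at most $K$ and $K\|v\|^2/n$, respectively.*

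*Proof.* (i) We have $\|W^l\|\le4\sqrt n$ and $\|A^l\|\le4$. Induction upward gives $\|z^l\|\le K$ and $\|h^l\|\le K\sqrt n$. Induction downward gives $\|g^l\|\le K$. Hence $\|\nabla f\|\le K$.

For the differences, $\Delta z^0=0$ and

$$\Delta h^l=(\Delta W^l)z^{l-1}+W_0^l\Delta z^{l-1},\qquad\|\Delta z^l\|\le K\|\Delta h^l\|/\sqrt n .$$

Thus $\|\Delta h^l\|\le K|\Delta\theta|$ and $\|\Delta z^l\|\le K|\Delta\theta|/\sqrt n$. Likewise $\Delta g^L=0$ and $\Delta g^l=\sigma'(h^l)\odot\Delta u^l+u_0^l\odot\Delta\sigma'(h^l)$. Since $\sigma'$ is bounded and Lipschitz,

$$\|\Delta g^l\|\le K\big(|\Delta\theta|/\sqrt n+\|\Delta g^{l+1}\|+\|u_0^l\odot\Delta h^l\|\big).$$

Iterating this and using $\nabla_{W^l}f=g^l(z^{l-1})^\top$ gives (4).

(ii) We have $f_0(x)=W_0^Lz_0^{L-1}$ and $u_0^l=B^l(A_0^L)^\top$. Here $B^l$ is the product of the matrices $(A_0^k)^\top\operatorname{diag}\sigma'(h_0^k)$ over $l<k<L$. Both $z_0^{L-1}$ and $B^l$ are determined by the hidden weights and have norm at most $K$. The row $W_0^L$ is standard Gaussian and independent of these weights, and $A_0^L\sim\mathcal N(0,I/n)$. ∎

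Define $\varepsilon(x)=n^{-1/2}+\max_{l<L}\|u_0^l\|_\infty$. By (ii), each of the fewer than $Ln$ coordinates in this maximum has conditional fourth moment at most $K/n^2$. So for $\|x\|\le1$ and $y\in[0,1]$,

$$\mathbb E_*\,\varepsilon(x)^4\le K/n,\qquad\mathbb E_*\,(f_0(x)-y)^4\le K. \tag{5}$$

Under the conditions of (i), inequality (4) also gives

$$\|\Delta\nabla f\|\le K\varepsilon(x)\|\Delta\theta\|. \tag{6}$$

#### A.1.2 The Distance Travelled by Gradient Descent

**Lemma A.2** (after [5]). *Let $\lambda>0$, $c=7/\sqrt\lambda$ and $R=c\|r_0\|$. Suppose that $\|J(\theta)-J(\theta_0)\|\le\sqrt\lambda/10$ on the ball $\|\theta-\theta_0\|\le R$. If $0<\eta\le m/\Lambda$, then for all $t$,*

$$\|\theta_t-\theta_0\|+c\|r_t\|\le R .$$

*Proof.* The claim holds at $t=0$. Assume it at $t$, and put $\alpha=\eta/m\le1/\Lambda$ and $v=J(\theta_t)^\top r_t$. We have $\|J\|\le1.1\sqrt\Lambda$ on the ball, and $\|v\|\ge0.9\sqrt\lambda\,\|r_t\|$.

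The step has length $\alpha\|v\|\le1.1\|r_t\|/\sqrt\Lambda\le c\|r_t\|$, so the segment $[\theta_t,\theta_{t+1}]$ lies in the ball. Let $\bar J$ be the average of $J$ along it. Then $r_{t+1}=r_t-\alpha\bar Jv$, and

$$\begin{aligned}
\|r_{t+1}\|^2&=\|r_t\|^2-2\alpha\langle\bar J^\top r_t,v\rangle+\alpha^2\|\bar Jv\|^2\\
&\overset{(a)}\le\|r_t\|^2-\big(\tfrac{14}9-1.21\big)\alpha\|v\|^2\\
&\overset{(b)}\le\|r_t\|^2-0.3\sqrt\lambda\,\alpha\|v\|\,\|r_t\|\\
&\overset{(c)}\le\big(\|r_t\|-\alpha\|v\|/c\big)^2 .
\end{aligned}$$

Step $(a)$ uses $\|\bar J^\top r_t-v\|\le0.2\sqrt\lambda\,\|r_t\|\le\frac29\|v\|$ and $\alpha\|\bar J\|^2\le1.21$. Step $(b)$ uses $\frac{14}9-1.21>\frac13$ and the lower bound on $\|v\|$. Step $(c)$ uses $\frac27<0.3$.

Since $\alpha\|v\|\le c\|r_t\|$, taking square roots gives $\|\theta_{t+1}-\theta_t\|+c\|r_{t+1}\|\le c\|r_t\|$. This proves the claim at $t+1$. ∎

#### A.1.3 Bounding the Generalization Error and the Metrics

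**The error is at most $C\kappa$.** By (5) and Fubini's theorem, $\mathbb E_*[\|r_0\|^2/m+\mathcal L_{\mathcal D}(f_0)]\le K$. By Markov's inequality, outside an event of probability $\delta/3$ we have on $E$

$$\|r_0\|^2\le Cm,\qquad\mathcal L_{\mathcal D}(f_0)\le C .$$

For large $n$, outside another event of probability $\delta/3$, we have

$$E\text{ holds},\qquad\lambda\ge\tfrac12\lambda_{\min}(\Theta_\infty),\qquad\sum_{i\le m}\varepsilon(x_i)\le n^{-1/8}.$$

The last condition follows from Markov's inequality, because $\mathbb E_*\varepsilon(x_i)\le Kn^{-1/4}$ by (5) and $m$ is fixed.

Now $R^2\le Cm/\lambda$ is bounded independently of $n$. For large $n$ we therefore have $R\le\sqrt n$, and (6) gives

$$\|J(\theta)-J(\theta_0)\|\le KRn^{-1/8}\le\sqrt\lambda/10$$

on the ball of radius $R$. Lemma A.2 keeps every $\theta_t$ in this ball, where $\|\nabla f\|\le K$ for all $\|x\|\le1$. Hence $|f_t(x)-f_0(x)|\le KR$, and

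$$\mathcal L_{\mathcal D}(f_t)\le2\mathcal L_{\mathcal D}(f_0)+K^2R^2\le C+\frac{Cm}\lambda\le C\kappa .$$

The last step uses (2) and $\kappa\ge1$.

**The metrics are at most $C$.** On $E$ we have $\mathcal M_{\rm Trace}\le K$, because $\|\nabla f\|\le K$. For the other metrics, fix $i$ and evaluate at $(x_i,\theta_0)$ the quantities

$$e=f-y_i,\qquad p=\theta_0^\top\nabla f,\qquad q=(\nabla^2f)\,\theta_0 .$$

Since $\nabla\ell_i=e\nabla f$ and $H_i=\nabla f\nabla f^\top+e\nabla^2f$, on $E$ we have

$$\|\nabla\ell_i\|\le K|e|,\qquad|\theta_0^\top\nabla\ell_i|=|ep|,\qquad|\theta_0^\top H_i\nabla\ell_i|\le K\big(|ep|+e^2\|q\|\big). \tag{7}$$

Backpropagation gives

$$p=\sum_{l\le L}\langle g_0^l,h_0^l\rangle=f_0(x_i)+\sum_{l<L}\big\langle u_0^l,\ \sigma'(h_0^l)\odot h_0^l\big\rangle .$$

Each vector $\sigma'(h_0^l)\odot h_0^l$ is determined by the hidden weights and has norm at most $K\sqrt n$. Lemma A.1(ii) thus yields $\mathbb E_*p^2\le K$.

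For $q$, take $\theta=(1+s)\theta_0$ with $0<s\le1/3$, so that $|\Delta\theta|\le3s\sqrt n$ on $E$. For $l<L$, the vector $\Delta h^l$ is determined by the hidden weights and has norm at most $Ks\sqrt n$. Applying Lemma A.1(ii) to each coordinate gives $\mathbb E_*\|u_0^l\odot\Delta h^l\|^2\le Ks^2$. By (4), $\mathbb E_*\|\Delta\nabla f/s\|^2\le K$. Letting $s\to0$, Fatou's lemma gives $\mathbb E_*\|q\|^2\le K$.

Finally, $\mathbb E_*e^4\le K$ by (5). The Cauchy–Schwarz inequality bounds $\mathbb E_*$ of each quantity in (7) by $K$, so $\mathbb E_*\mathcal M\le K$ for each metric. By Markov's inequality, all four are at most $C$ on $E$, outside an event of probability $\delta/3$.

The three exceptional events have total probability at most $\delta$, and none depends on $t$ or $\eta$. This proves Theorem 1. ∎

**Remark 1 (singular limit).** If $\Theta_\infty$ is singular, then so is $\Theta_0$, and (1) is trivial. Indeed, for $b>0$, $L\ge2$ and a continuous, almost everywhere differentiable, non-polynomial $\sigma$, the matrix $\Theta_\infty$ is positive definite on distinct inputs [11, Theorem 1]. Repeated inputs make $\Theta_0$ singular.

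The only Lipschitz polynomials are the maps $\sigma(h)=ah+a'$, and for these $\nabla f$ is affine in $x$. If $a\ne0$, the first layer shows that $\Theta_\infty$ dominates $a^{2(L-1)}$ times the Gram matrix of the vectors $z^0(x_i)$. A singular $\Theta_\infty$ then forces affinely dependent inputs, and hence a singular $\Theta_0$. If $a=0$, both matrices have rank one.

**Remark 2 (random samples).** Let $S\sim\mathcal D^m$, and apply Theorem 1 with $\delta/2$ to each realization of $S$, using Remark 1 for the singular ones. The constant $C$ does not depend on $S$. By the reverse Fatou lemma, the joint failure probability over $(S,\theta_0)$ has limit superior at most $\delta/2$ as $n\to\infty$. A single $N$ therefore gives joint probability at least $1-\delta$.

**Remark 3 (no biases).** The proof of Theorem 1 uses $b>0$ only in (2). If $b=0$, use instead $\Lambda\ge\frac12\lambda_{\max}(\Theta_\infty)$, which holds with probability tending to one. The theorem remains valid with $C$ depending also on $m/\lambda_{\max}(\Theta_\infty)$.

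### A.2 Proof of Theorem 2

The mean eigenvalue of $\Theta_0$ is at most the largest, so $\mathcal M_{\rm Trace}^2\le\Lambda=\kappa\lambda\le\kappa$. Therefore

$$\mathcal L_{\mathcal D}(g)\le1\le\sqrt\kappa\le\kappa/\mathcal M_{\rm Trace}.\qquad∎$$
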